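\documentclass[11pt,oneside]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[1]{\langle {#1}\rangle}
\newcommand{\pf}{\noindent{\it Proof:} }

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\textsc{Uniqueness of the Monotone Riemannian Gradient Flow Structure for Finite Reversible Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

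\begin{document}

\maketitle

\begin{abstract}
\noindent
\small Suppose that every finite, irreducible, reversible Markov Chain in continuous time is equipped with a Riemannian metric on its positive distributions, depending continuously on the rates and on the distribution. Suppose also that lengths do not increase when jump rates are raised, or when states are lumped or split compatibly with the dynamics. We prove that if every such Chain moves by steepest descent of {\it some} $C^1$ functional, which may depend on the Chain in any way, then up to one common constant the metric is the logarithmic-mean metric of discrete optimal transport, and the Chain is the gradient flow of the Boltzmann relative entropy. No formula is assumed for the metric or for the functional, and neither monotonicity condition can be dropped. We treat also a variant, in which the metric is convex and rates are compared only at fixed equilibrium. The relative entropy and the variance then admit exactly one gradient flow structure each; the R\'enyi entropies of order $1<m<2$ admit infinitely many; and those of order $m>2$ admit none.
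\end{abstract}

\noindent{\it Keywords and Phrases:} Markov Chain; Relative Entropy; Steepest Descent; Gradient Flow; Monotone Metric; Lumping.

\noindent{\it AMS 2020 Subject Classifications:} 60J27; 49Q22; 53B12; 94A17.

\section{Introduction and Summary}

A reversible \textsc{Markov} Chain on a finite set is the gradient flow of its relative entropy, in a Riemannian metric built from the logarithmic mean. This discrete counterpart to the theorem of \textsc{Jordan, Kinderlehrer \& Otto} (1998) is due to \textsc{Maas} (2011), \textsc{Mielke} (2011) and \textsc{Chow, Huang, Li \& Zhou} (2012). The entropic \textsc{Ricci} curvature of \textsc{Erbar \& Maas} (2012) and \textsc{Mielke} (2013), and the HWI inequality that comes with it, are defined in terms of this metric.

The gradient flow property is far from determining this structure. \textsc{Karatzas, Maas \& Schachermayer} (2020) establish steepest descent for the variance, for the relative entropy and for general $\Phi-$entropies, each in its own metric; and in their subsection 8.3.2 they exhibit a second metric for the same entropy. \textsc{Dietert} (2015) shows that, with three or more states, the metric can be altered near any point other than equilibrium. General constructions of such metrics are given by \textsc{B\'arta, Chill \& Fa\v{s}angov\'a} (2012) and \textsc{Brooks \& Maas} (2024). {\it What, then, distinguishes the \textsc{Boltzmann} entropy and the logarithmic mean?}

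We answer this question by comparing different Chains. Let a Riemannian metric be assigned, continuously, to each finite, irreducible, reversible Chain. Call the assignment {\it monotone} if lengths do not increase under two kinds of operations: raising the jump rates, and lumping or splitting states compatibly with the dynamics. There are many monotone assignments. Theorem \ref{main} states that, up to a constant factor, {\it exactly one of them makes every Chain move by steepest descent of some $C^1$ functional.} It is the logarithmic-mean metric, and the motion is then the gradient flow of the relative entropy. We do not assume that the metric is a sum over edges, that the functional is a sum over states, or that the functional is independent of the rates.

The model for such a statement is the characterization of the \textsc{Fisher-Rao} metric by \textsc{\v{C}encov} (1982), in which there are no dynamics. For gradient flows of \textsc{Markov} Chains, the closest earlier results known to us are the following. \textsc{Maas} (2011, Proposition 2.13) proves uniqueness of the metric on two states, for a prescribed entropy. \textsc{Dietert} (2015, Theorem 1.5) shows that a functional which serves all reversible Chains with a given equilibrium has, at that point, a Hessian proportional to that of the relative entropy; he notes that the functional itself is not determined. \textsc{Mielke \& Stephan} (2020) and \textsc{Peletier \& Schlichting} (2023) distinguish a different, non-quadratic structure of ``cosh'' type by its invariance under tilting, which makes it unique within a class of systems of prescribed form. Non-quadratic structures are outside the scope of the present paper.

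\smallskip
\noindent
{\it Preview:} Section \ref{sec:set} fixes notation, Section \ref{sec:main} states the main result, and Section \ref{sec:tools} collects the tools. The proof then has four parts. Steepest descent is upgraded to gradient flow in Section \ref{sec:exact}. The potential is shown in Section \ref{sec:switch} to depend on the rates only through the equilibrium, and is identified in Section \ref{sec:entropy}. The metric is identified in Section \ref{sec:metric}, with the help of finite coverings of the Chain. Section \ref{sec:renyi} decides existence and uniqueness for the \textsc{R\'enyi} entropies of order $m \ge 1$, when the metric is convex and rates are compared at fixed equilibrium only. Section \ref{sec:sharp} shows that both monotonicity conditions are needed.

\section{The Setting}
\label{sec:set}

Throughout, a {\it Chain} consists of a finite set $\cS$ with at least two elements, and of irreducible jump rates $\kappa(x,y) \ge 0$, $x \neq y$, whose invariant distribution $Q=(q(x))_{x \in \cS}$ satisfies detailed balance:
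$$
c(x,y) \,:=\, q(x)\,\kappa(x,y) \,=\, q(y)\,\kappa(y,x)\,.
$$
An {\it edge} is an unordered pair $\{x,y\}$ with positive conductance $c(x,y)$. The symbol $\sum_{\{x,y\}}$ denotes summation over edges, each counted once, and $\nabla f = \nabla f(x,y) := f(y)-f(x)$.

We write $\cM=\cM(\cS)$ for the manifold of strictly positive probability vectors $P=(p(x))_{x \in \cS}$. Its tangent space $\cM_0$ consists of the vectors with total mass zero. Covectors are functions on $\cS$ modulo constants, with pairing $\ip{\sigma,f}=\sum_x \sigma(x) f(x)$. The unit mass at $x$ is denoted by $\mathfrak e_x$.

The likelihood ratio of $P$ is $\ell := p/q$, and its relative entropy is $H(P|Q)=\sum_x p(x)\log \ell(x)$. If $\cK$ is the generator of the Chain, the time-marginals move with velocity $V(P):=\cK' P$. By detailed balance,
\begin{equation}
\label{vel}
\ip{V(P),f} \,=\, -\sum_{\{x,y\}} c(x,y)\,\nabla \ell\;\nabla f\,.
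\end{equation}
In particular, $V(P)=0$ only for $P=Q$.

\subsection{Lumping and Splitting}

Let $(\wt\cS,\wt\kappa)$ and $(\cS,\kappa)$ be Chains, and write $\wt\kappa(a,B):=\sum_{b \in B}\wt\kappa(a,b)$. As in \textsc{Kemeny \& Snell} (1960), a surjection $\pi:\wt\cS\to\cS$ is a {\it lumping} if
\begin{equation}
\label{lump}
\wt\kappa\big(a,\pi^{-1}(y)\big) \,=\, \kappa\big(\pi(a),y\big)\,, \qquad a \in \wt\cS, \quad y \neq \pi(a)\,.
\end{equation}
We denote by $\pi_*$ the push-forward of signed measures. Since $\pi_*\wt Q$ satisfies detailed balance for $\kappa$, it equals $Q$. In the other direction we have the {\it splitting map}
$$
(\pi^\sharp \sigma)(a) \,:=\, \sigma\big(\pi(a)\big)\,\frac{\wt q(a)}{q(\pi(a))}\,, \qquad \text{with} \quad \pi_*\pi^\sharp\sigma=\sigma\,.
$$
Both maps are \textsc{Markov} kernels, and carry the time-marginals of one Chain into time-marginals of the other. They are the coarse-graining and reconstruction operators of \textsc{Mielke \& Stephan} (2020). An edge $\{a,b\}$ of $\wt\cS$ is called {\it inner} if $\pi(a)=\pi(b)$, and {\it crossing} otherwise. Conditional expectations given $\pi$ are viewed as functions on $\cS$.

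\subsection{Geometries and Forces}

\begin{defn}
\label{geom}
A {\it geometry} $g$ assigns to every Chain $(\cS,\kappa)$ and every $P\in\cM(\cS)$ a scalar product $g^\kappa_P$ on $\cM_0$, in such a way that $(\kappa,P)\mapsto g^\kappa_P$ is continuous for each $\cS$.
\end{defn}

A symmetric bilinear form written with one argument stands for its quadratic form. We omit $\kappa$ and $P$ when they are clear, and mark with a tilde the objects that belong to $\wt\kappa$. The dual form of $g$ is
$$
F^\kappa_P(\psi) \,:=\, \sup_{\sigma\in\cM_0}\big\{\,2\ip{\sigma,\psi}-g^\kappa_P(\sigma)\,\big\}\,.
$$
The {\it force} $\xi=\xi^\kappa(P)$ is the covector defined by $\ip{\sigma,\xi}=-g_P(V(P),\sigma)$ for all $\sigma \in \cM_0$. It is continuous in $P$, and by (\ref{vel}) is characterized by
\begin{equation}
\label{force}
F_P(\xi,f) \,=\, \sum_{\{x,y\}} c(x,y)\,\nabla \ell\;\nabla f\,, \qquad \forall~ f:\cS\to\R\,.
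\end{equation}

\begin{defn}
\label{SD}
A Chain moves by {\it steepest descent} of $E\in C^1(\cM)$, if for every $P\neq Q$ there is a number $\lambda(P)>0$ with $\xi(P)=\lambda(P)\,\ud E(P)$. It is the {\it gradient flow} of $E$, if $\xi=\ud E$ on $\cM$.
\end{defn}

By \textsc{Cauchy-Schwarz}, steepest descent means that at every $P \neq Q$ we have $\ud E(P)\neq0$, and $\sigma=V(P)$ minimizes $\ip{\sigma,\ud E(P)}/\sqrt{g_P(\sigma)}$. This is the notion in Definition 6.1 of \textsc{Karatzas, Maas \& Schachermayer} (2020), for functionals without critical points away from $Q$. It constrains the direction of motion, and leaves the speed free.

\section{Monotone Geometries; the Main Result}
\label{sec:main}

\begin{defn} {\bf Monotonicity:}
A geometry is {\it monotone} if it has the following two properties.

\smallskip
\noindent
{\bf (M1)} If $\kappa$, $\kappa^*$ are Chains on the same set and $\kappa(x,y)\le\kappa^*(x,y)$ for all $x \neq y$, then $g^{\kappa^*}_P\le g^\kappa_P$ for every $P$.

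\smallskip
\noindent
{\bf (M2)} For every lumping $\pi$, the maps $\pi_*$ and $\pi^\sharp$ are contractions: for all distributions $\wt P$, $P$ and tangent vectors $W$, $\sigma$,
$$
g_{\pi_*\wt P}(\pi_*W)\,\le\, \wt g_{\wt P}(W)\,, \qquad \wt g_{\pi^\sharp P}(\pi^\sharp\sigma)\,\le\, g_P(\sigma)\,.
$$
We denote by {\bf (M1$^\circ$)} the restriction of (M1) to pairs of Chains with the same invariant distribution.
\end{defn}

Condition (M1) is a version of \textsc{Rayleigh}'s monotonicity law for electrical networks (\textsc{Doyle \& Snell} (1984)): faster jumps cannot make it more costly to move mass. Condition (M2) is \textsc{\v{C}encov}'s requirement, imposed only on lumping and splitting maps that respect the dynamics. In dual terms, (M1) reads $F^\kappa_P\le F^{\kappa^*}_P$, and (M2) reads
\begin{equation}
\label{M2dual}
\wt F_{\wt P}(\psi\circ\pi)\,\le\, F_{\pi_*\wt P}(\psi)\,, \qquad F_P\big(\e^{\wt Q}[\,f\,|\,\pi\,]\big)\,\le\,\wt F_{\pi^\sharp P}(f)\,.
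\end{equation}
We call a geometry {\it convex,} if $(P,\sigma)\mapsto g^\kappa_P(\sigma)$ is convex for every Chain. This is equivalent to the concavity of $P\mapsto F^\kappa_P(\psi)$ for every $\psi$. Convexity is not assumed in Theorem \ref{main}.

\begin{prop}
\label{examples}
Let $\theta:(0,\infty)^2\to(0,\infty)$ be symmetric and concave. The geometry $g^\theta$ with dual form
\begin{equation}
\label{Ftheta}
F^\theta_P(\psi)\,:=\,\sum_{\{x,y\}} c(x,y)\;\theta\big(\ell(x),\ell(y)\big)\,(\nabla\psi)^2
\end{equation}
is convex, and satisfies {\rm (M1$^\circ$)} and {\rm (M2)}. If $\theta$ is homogeneous of degree one, then $g^\theta$ is monotone.
\end{prop}

\pf Continuity, convexity and (M1$^\circ$) are visible in (\ref{Ftheta}). Let $\pi$ be a lumping, and $\{x,y\}$ an edge of $\cS$. By (\ref{lump}), the weights
\begin{equation}
\label{weights}
\wt c(a,b)\,/\,c(x,y)\,, \qquad a\in\pi^{-1}(x),\quad b\in\pi^{-1}(y)\,,
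\end{equation}
form a probability measure whose marginals are $\wt Q$ conditioned on the two fibers. The likelihood ratio of $\pi_*\wt P$ is $\e^{\wt Q}[\,\wt\ell\,|\,\pi\,]$. Thus, \textsc{Jensen}'s inequality for $\theta$ gives the first part of (\ref{M2dual}). For the second part we discard the inner edges, and apply \textsc{Jensen}'s inequality to the square.

If $\theta$ is homogeneous of degree one, then
\begin{equation}
\label{flux}
F^\theta_P(\psi)\,=\,\sum_{\{x,y\}} \theta\big(\,p(x)\kappa(x,y)\,,\,p(y)\kappa(y,x)\,\big)\,(\nabla\psi)^2\,.
\end{equation}
A positive concave function on $(0,\infty)^2$ is nondecreasing in each variable, so (M1) follows. \qed

\medskip
The arithmetic, geometric and harmonic means therefore give monotone geometries. So does the \textsc{Fisher-Rao} metric $\sum_x \sigma^2(x)/p(x)$. Further examples arise by adding monotone metrics, or their duals, and the results are in general no longer of the form (\ref{Ftheta}). The metric of discrete optimal transport is $g^\Theta$, where
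$$
\Theta(\alpha,\beta)\,:=\,\int_0^1\alpha^t\beta^{1-t}\,\ud t\,=\,\frac{\alpha-\beta}{\log\alpha-\log\beta}
$$
is the logarithmic mean. It is monotone, and by (\ref{force}) its force is $\log\ell=\ud H(\cdot\,|Q)$.

\begin{thm} {\bf Uniqueness of the Metric and of the Entropy:}
\label{main}
Let $g$ be a monotone geometry. Suppose that every Chain moves by steepest descent of some functional $E\in C^1(\cM)$, which may depend on the Chain arbitrarily. Then there is a constant $C>0$, the same for all Chains, such that
$$
g\,=\,C\,g^\Theta\,.
$$
In particular, every Chain is the gradient flow of $\,C\,H(\cdot\,|Q)$; and $\ud E$ is a positive multiple of $\ud H(\cdot\,|Q)$ at every $P\neq Q$.
\end{thm}

The proof is completed in subsection \ref{sec:proof}.

\begin{rem} {\it Curvature:}
Multiplying a metric and a functional by the same constant leaves the modulus of geodesic convexity unchanged. The entropic \textsc{Ricci} curvature is therefore the only curvature obtainable as this modulus from a monotone geometry in which all Chains are gradient flows.
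\end{rem}

\section{Consequences of Monotonicity}
\label{sec:tools}

In this Section $g$ is a monotone geometry. We use repeatedly the following consequence of \textsc{Cauchy-Schwarz}: {\it if a nonnegative quadratic form $B$ vanishes at $v$, then $B(v,\cdot\,)=0$.}

\begin{lem} {\bf Orthogonality:}
\label{orth}
Let $\pi$ be a lumping, $\wt P\in\cM(\wt\cS)$ and $P=\pi_*\wt P$. Suppose that $\omega:=\wt\ell/(\ell\circ\pi)$ takes the same value at the two ends of each crossing edge. Put $(\Lambda\sigma)(a):=\sigma(\pi(a))\,\wt p(a)/p(\pi(a))$. Then, for all tangent vectors $\sigma$, $W$ and functions $\psi$, $f$,
\begin{equation}
\label{orth1}
\wt g_{\wt P}(\Lambda\sigma,W)\,=\,g_P(\sigma,\pi_*W)\,, \qquad \wt F_{\wt P}(\psi\circ\pi,f)\,=\,F_P\big(\psi,\e^{\wt P}[\,f\,|\,\pi\,]\big)\,.
\end{equation}
When $\omega\equiv1$, that is, $\wt P=\pi^\sharp P$, these identities require only {\rm (M2)}.
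\end{lem}

\pf On each inner edge, lower the larger of the two fluxes $\wt p(a)\wt\kappa(a,b)$, $\wt p(b)\wt\kappa(b,a)$ to the value of the smaller one. This defines rates $\kappa^-\le\wt\kappa$ with the same edges, for which (\ref{lump}) still holds. The probability vector $\omega\,\wt q=\wt p/(\ell\circ\pi)$ satisfies detailed balance for $\kappa^-$. On crossing edges this follows from the hypothesis on $\omega$, and on inner edges from the equality of the fluxes. Hence the splitting map for $\kappa^-$ is $\Lambda$, and $\Lambda P=\wt P$. Now (M1) and (M2) give
$$
\wt g_{\wt P}(\Lambda\sigma)\,\le\, g^{\kappa^-}_{\wt P}(\Lambda\sigma)\,\le\, g_P(\sigma)\,.
$$
If $\omega\equiv1$, then $\kappa^-=\wt\kappa$ and (M1) is not used.

The form $W\mapsto\wt g_{\wt P}(W)-g_P(\pi_*W)$ is nonnegative by (M2), and we have just seen that it vanishes at $\Lambda\sigma$. This proves the first identity. It says that, if $\psi$ is the covector $g_P(\sigma,\cdot\,)$, then $\psi\circ\pi$ is the covector $\wt g_{\wt P}(\Lambda\sigma,\cdot\,)$. Thus $\wt F_{\wt P}(\psi\circ\pi,f)=\ip{\Lambda\sigma,f}=\ip{\sigma,\e^{\wt P}[f|\pi]}$, which is the second identity. \qed

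\medskip
We shall need mostly the following case. Suppose that $\wt\cS=\cS\times\cT$, that $\wt Q$ is a product measure, and that the projection $\pi$ onto $\cS$ is a lumping whose crossing edges leave the $\cT-$coordinate unchanged. At $\wt P=P\otimes R$ the function $\omega$ depends only on the $\cT-$coordinate, so
\begin{equation}
\label{orth2}
\wt g_{P\otimes R}(\sigma\otimes R,\,W)\,=\,g_P(\sigma,\pi_*W)\,.
\end{equation}
The jumps of the $\cT-$coordinate may depend here on the $\cS-$coordinate.

Let $\kappa\oplus\rho$ denote the Chain on $\cS\times\cT$ whose coordinates move independently, with rates $\kappa$ and $\rho$. Its velocity at $P\otimes R$ is $V^\kappa(P)\otimes R+P\otimes V^\rho(R)$. Applying (\ref{orth2}) to both projections, we find that {\it forces add:}
\begin{equation}
\label{add}
\xi^{\kappa\oplus\rho}(P\otimes R)\,(x,t)\,=\,\xi^\kappa(P)(x)+\xi^\rho(R)(t)\,, \qquad \text{modulo constants.}
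\end{equation}

The next lemma relaxes (\ref{lump}) to an inequality. The same inequality appears in the retraction property of \textsc{Erbar, Maas \& Wirth} (2019).

\begin{lem} {\bf Domination:}
\label{dom}
Let $(\wt\cS,\wt\kappa)$, $(\cS,\kappa)$ be Chains, and $\pi:\wt\cS\to\cS$ a map with $\pi_*\wt Q=Q$ and
$$
d(a,y)\,:=\,\kappa\big(\pi(a),y\big)-\wt\kappa\big(a,\pi^{-1}(y)\big)\,\ge\,0\,, \qquad a\in\wt\cS,\quad y\neq\pi(a)\,.
$$
Then $g_{\pi_*\wt P}(\pi_*W)\le\wt g_{\wt P}(W)$ for all $\wt P$ and $W$.
\end{lem}

\pf For $x\neq y$, the quantity
$$
\Delta(x,y)\,:=\sum_{a\in\pi^{-1}(x)}\wt q(a)\,d(a,y)\,=\,c(x,y)-\sum_{a\in\pi^{-1}(x)}\,\sum_{b\in\pi^{-1}(y)}\wt c(a,b)
$$
is symmetric. Whenever it is positive, add the conductance $\wt q(a)\,d(a,y)\,\wt q(b)\,d(b,x)/\Delta(x,y)$ between each $a\in\pi^{-1}(x)$ and each $b\in\pi^{-1}(y)$, keeping $\wt Q$ fixed. The total rate from $a$ into $\pi^{-1}(y)$ grows by exactly $d(a,y)$. We obtain a Chain faster than $\wt\kappa$ for which $\pi$ is a lumping, and conclude by (M1) and (M2). \qed

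\section{From Steepest Descent to Gradient Flow}
\label{sec:exact}

{\it The hypotheses of Theorem \ref{main} are in force throughout Sections \ref{sec:exact}--\ref{sec:entropy}.} The factor $1/\lambda$ of Definition \ref{SD} is an integrating factor for the force. We remove it by adjoining a second system, a device that goes back to \textsc{Carath\'eodory} (1909).

\begin{prop}
\label{exact}
Every Chain is the gradient flow of some functional in $C^1(\cM)$.
\end{prop}

\pf Let $\rho$ be the Chain on $\{1,2\}$ with both rates equal to one, and $R_r:=(r,1-r)$ for $1/2<r<1$. The continuous function $b(r):=\xi^\rho(R_r)(1)-\xi^\rho(R_r)(2)$ does not vanish, since $V^\rho(R_r)\neq0$. So a primitive $s$ of $b$ is a $C^1$ coordinate on this interval.

Given a Chain $\kappa$, let $\kappa\oplus\rho$ move by steepest descent of $\wt E$, and put $U(P,s):=\wt E(P\otimes R_r)$. The point $P\otimes R_r$ is never the equilibrium, so (\ref{add}) gives
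$$
\ud U\,=\,\lambda^{-1}\big(\xi^\kappa(P)+\ud s\big)\,, \qquad \lambda=\lambda(P \otimes R_r)>0\,.
$$
In particular $\partial U/\partial s>0$. By the implicit function theorem, near any given point of $\cM$ there is a $C^1$ function $P\mapsto s(P)$ along which $U$ is constant. Differentiation yields $\xi^\kappa(P)=-\ud s(P)$. The continuous one-form $\xi^\kappa$ is thus locally exact, hence exact on the convex set $\cM$. \qed

\section{The Force Depends on the Rates Only Through the Equilibrium}
\label{sec:switch}

Let $\kappa_1$, $\kappa_2$ be Chains on $\cS$ with the same invariant distribution $Q$, and suppose that $\kappa_0:=\min(\kappa_1,\kappa_2)$ is irreducible. For $0<\delta<1$ we define the {\it switching Chain} $\kappa^\delta$ on $\cS\times\{1,2\}$. It moves with rates $\kappa_i$ within the layer $\cS\times\{i\}$, and jumps between $(x,1)$ and $(x,2)$ at rate $\delta$ in both directions. Its invariant distribution is $Q\otimes(1/2,1/2)$.

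Fix $P\in\cM(\cS)$. For $R=(r_1,r_2)\in\cM(\{1,2\})$ and $w=(w_1,w_2)\in\cM_0\times\cM_0$, set
$$
G_{\delta,R}(w)\,:=\,g^{\kappa^\delta}_{P\otimes R}\big(\,r_1\,w_1\otimes\mathfrak e_1+r_2\,w_2\otimes\mathfrak e_2\,\big)\,.
$$
We show first that a weakly coupled layer of small mass is negligible. This requires an argument, since nothing has been assumed about $g$ near the boundary of the simplex, or near reducible rates.

\begin{lem} {\bf Decoupling:}
\label{dec}
With $R_N:=(1-1/N,\,1/N)$ and $N \ge 4$ even, we have for every $w$
$$
\lim_{\delta\downarrow0}\;\limsup_{N\to\infty}\;\big|\,G_{\delta,R_N}(w)-g^{\kappa_1}_P(w_1)\,\big|\,=\,0\,.
$$
\end{lem}

\pf {\it (i) The lower bound.} Raise the rate of the jumps $(x,2)\to(x,1)$ to $\sqrt\delta$. The new Chain has invariant distribution $Q\otimes(t,1-t)$, where $t=1/(1+\sqrt\delta)$. Fix $z\in\cS$, and collapse the second layer onto $z$ by setting $\pi(x,1):=x$, $\pi(x,2):=z$. The image of the invariant distribution is $Q_\delta:=t\,Q+(1-t)\,\mathfrak e_z$. The rates
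$$
\widehat\kappa_\delta(x,y)\,:=\,\max\Big\{\,\kappa_1(x,y)+\sqrt\delta\,,\;\;\frac{q_\delta(y)}{q_\delta(x)}\,\big(\kappa_1(y,x)+\sqrt\delta\,\big)\Big\}
$$
satisfy detailed balance for $Q_\delta$, and tend to $\kappa_1$ as $\delta\downarrow0$.

The total rate from $(x,1)$ into $\pi^{-1}(y)$, for $y\neq x$, is at most $\kappa_1(x,y)+\delta$. The total rate from $(x,2)$ into $\pi^{-1}(y)$, for $y\neq z$, is at most $\sqrt\delta$. So Lemma \ref{dom} applies. Together with (M1), and because $w_2$ has total mass zero, it gives
$$
G_{\delta,R}(w)\,\ge\, g^{\widehat\kappa_\delta}_{r_1P+r_2\mathfrak e_z}(r_1w_1)\,.
$$
We take $R=R_N$ and let $N\to\infty$, then $\delta\downarrow0$. By continuity, the right-hand side tends to $g^{\kappa_1}_P(w_1)$.

\smallskip
{\it (ii) The bound $G_{\delta,R}(w_1,0)\le g^{\kappa_1}_P(w_1)$.} Let $\cT:=\cS\cup\{*\}$, and consider the following Chain on $\cS\times\cT$. The first coordinate moves with rates $\kappa_1$, leaving the second unchanged. The only other jumps are $(x,*)\to(x,x)$ at rate $\delta\,q(x)$, and $(x,x)\to(x,*)$ at rate $\delta$. These rates are irreducible, and satisfy detailed balance for $Q\otimes\frac12(\mathfrak e_*+Q)$. Put $\widehat R:=r_1\mathfrak e_*+r_2P \in \cM(\cT)$. By (\ref{orth2}), the squared norm of $w_1\otimes\widehat R$ at $P\otimes\widehat R$ equals $g^{\kappa_1}_P(w_1)$.

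Now map $(x,*)$ to $(x,1)$, and $(x,y)$ to $(y,2)$ for $y\in\cS$. This map into the switching Chain satisfies the hypotheses of Lemma \ref{dom}. Indeed, it carries the invariant distribution to $Q \otimes (1/2,1/2)$; the jumps $(x,y)\to(x',y)$ stay within a fiber; and the remaining jumps have rates $\kappa_1(x,x')$, $\delta\,q(x)$ and $\delta$, against $\kappa_1(x,x')$, $\delta$ and $\delta$ for their images. The map sends $P\otimes\widehat R$ to $P\otimes R$. Since $w_1$ has total mass zero, it sends $w_1\otimes\widehat R$ to $r_1w_1\otimes\mathfrak e_1$. The bound follows.

\smallskip
{\it (iii) The bound $G_{\delta,R_N}(0,w_2)=O(1/N)$ for fixed $\delta$.} Let $\rho_R$ be the Chain on $\{1,2\}$ which jumps into state $i$ at rate $\delta r_i$. Denote by $\gamma(r_2)$ the squared norm of $r_2\,w_2\otimes\mathfrak e_2$ at $P\otimes R$, for the Chain $\kappa_0\oplus\rho_R$. This Chain is slower than $\kappa^\delta$, so $G_{\delta,R}(0,w_2)\le\gamma(r_2)$.

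We split now the two layers into $N$ equal ones, in the manner of \textsc{\v{C}encov} (1982). Consider the product of $\kappa_0$ with the Chain on $\{1,\dots,N\}$ whose rates are all $\delta/N$. We work at the product of $P$ with the uniform distribution, and write $\|\cdot\|$ for the norm there. Put $W_j:=w_2\otimes\mathfrak e_j/N$ and $W_A:=\sum_{j\in A}W_j$. For a nonempty proper subset $A$, sending $A$ to $2$ and its complement to $1$ is a lumping onto $\kappa_0\oplus\rho_R$ with $r_2=|A|/N$. Lemma \ref{orth} gives
$$
\|W_A\|^2\,=\,\gamma\big(|A|/N\big)\,.
$$
Taking $|A|=1$ and $|A|=2$, we see that $\|W_j\|^2=\gamma(1/N)$ for all $j$, and that the scalar products of distinct $W_i$, $W_j$ have a common value $\eta$. For $|A|=N/2$ we obtain
$$
\|W_A+W_{A^c}\|^2=N\gamma(1/N)+N(N-1)\,\eta\,, \qquad \|W_A-W_{A^c}\|^2=N\gamma(1/N)-N\eta\,.
$$
Each left-hand side is at most $4\gamma(1/2)$. Adding $N-1$ times the second identity to the first yields $\gamma(1/N)\le4\gamma(1/2)/N$.

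\smallskip
By (ii), (iii) and the triangle inequality, $\limsup_N G_{\delta,R_N}(w)\le g^{\kappa_1}_P(w_1)$ for each $\delta$. With (i), this proves the lemma. \qed

\begin{prop}
\label{indep}
Two Chains on $\cS$ with the same invariant distribution have the same force at every $P\in\cM$.
\end{prop}

\pf It suffices to compare an arbitrary Chain $\kappa_1$ with the {\it resampling Chain} $\kappa_2(x,y):=q(y)$. For this pair $\kappa_0$ is irreducible. Let $\rho$ be the Chain on $\{1,2\}$ with both rates $\delta$, and $V_i:=V^{\kappa_i}(P)$. The velocity of the switching Chain at $P\otimes R$ is
$$
\wt V\,=\,r_1V_1\otimes\mathfrak e_1+r_2V_2\otimes\mathfrak e_2+P\otimes V^\rho(R)\,.
$$
Identity (\ref{orth2}) applies to the projection $\pi$ onto $\{1,2\}$, and gives
\begin{equation}
\label{sw}
g^{\kappa^\delta}_{P\otimes R}(P\otimes\tau,\,W)\,=\,g^\rho_R(\tau,\pi_*W)
\end{equation}
for every tangent vector $\tau$ on $\{1,2\}$. By Proposition \ref{exact}, the Chains $\kappa^\delta$ and $\rho$ are gradient flows of functionals $\wt E$ and $E^\rho$. Taking $W=\wt V$ in (\ref{sw}), we find
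$$
\ip{P\otimes\tau,\,\ud\wt E(P\otimes R)}\,=\,\ip{\tau,\,\ud E^\rho(R)}\,.
$$
Consequently, for every $P$, {\it the difference $\wt E(P\otimes R)-E^\rho(R)$ does not depend on $R$.} Neither does its derivative with respect to $P$ in a direction $\sigma\in\cM_0$. This derivative is
$$
\beta_\delta\,:=\,-\,g^{\kappa^\delta}_{P\otimes R}\big(\wt V,\,\sigma\otimes R\big)\,=\,-\,G_{\delta,R}\big((V_1,V_2),(\sigma,\sigma)\big)\,;
$$
the term $P\otimes V^\rho(R)$ has dropped out by (\ref{sw}), since $\pi_*(\sigma\otimes R)=0$.

We choose $R=R_N$. Lemma \ref{dec} and polarization give $\lim_{\delta\downarrow0}\beta_\delta=-g^{\kappa_1}_P(V_1,\sigma)=\ip{\sigma,\xi^{\kappa_1}(P)}$. With the roles of the layers interchanged, the same limit equals $\ip{\sigma,\xi^{\kappa_2}(P)}$. \qed

\section{Identification of the Relative Entropy}
\label{sec:entropy}

\begin{prop}
\label{entropy}
There is a constant $C>0$ such that $\xi^\kappa(P)=C\log\ell$, modulo constants, for every Chain and every $P\in\cM$.
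\end{prop}

\pf We observe first that, on a set $\wt\cS$ with at least three states,
\begin{equation}
\label{level}
\wt\ell(a)=\wt\ell(b) \quad\Longrightarrow\quad \wt\xi(a)=\wt\xi(b)\,.
\end{equation}
By Proposition \ref{indep} we may check this for the resampling Chain, whose velocity is $\wt Q-\wt P$. The map $\pi$ which merges $a$ with $b$ is a lumping onto another resampling Chain. With $P=\pi_*\wt P$, the equality $\wt\ell(a)=\wt\ell(b)$ gives $\wt P=\pi^\sharp P$, and thus $\wt V(\wt P)=\pi^\sharp V(P)$. Lemma \ref{orth} now yields $\wt\xi=\xi\circ\pi$, which proves (\ref{level}).

Let $\rho$ be the Chain on $\{1,2\}$ with unit rates. For $u\in\R$, let $R^u$ be the distribution with $r_1/r_2=e^u$, and define the continuous function
$$
h(u)\,:=\,\xi^\rho(R^u)(1)-\xi^\rho(R^u)(2)\,.
$$
Given any Chain $\kappa$, any $P$, and states $x\neq y$, we choose $u=\log\ell(y)-\log\ell(x)$. For the Chain $\kappa\oplus\rho$, the likelihood ratio of $P\otimes R^u$ takes the same value at $(x,1)$ and at $(y,2)$. From (\ref{add}) and (\ref{level}) we deduce
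$$
\xi^\kappa(P)(y)-\xi^\kappa(P)(x)\,=\,h\big(\log\ell(y)-\log\ell(x)\big)\,.
$$
On three states, with $\ell$ proportional to $(1,e^u,e^{u+v})$, this gives $h(u+v)=h(u)+h(v)$. Hence $h(u)=Cu$. Finally, for $P\neq Q$, (\ref{force}) gives $0<F_P(\xi)=C\sum_{\{x,y\}}c(x,y)\,\nabla\ell\;\nabla\log\ell$, so $C>0$. \qed

\section{Identification of the Metric}
\label{sec:metric}

Through (\ref{force}), the force determines the form $F_P$ on a single covector. We determine it now on all the others. The lemmas of this Section will be used again in Section \ref{sec:renyi}, so each of them lists its own hypotheses.

\subsection{A Lower Bound, for General $\Phi-$Entropies}

Let $\Phi\in C^2((0,\infty))$ satisfy $\Phi''>0$. The differential of the $\Phi-$relative entropy $H^\Phi(P|Q):=\sum_xq(x)\,\Phi(\ell(x))$ is $\Phi'(\ell)$. We write $g^\Phi$, $F^\Phi$ for the geometry defined by (\ref{Ftheta}) with the weight
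\begin{equation}
\label{ThetaPhi}
\Theta^\Phi(\alpha,\beta)\,:=\,\Big(\int_0^1\Phi''\big((1-t)\alpha+t\beta\big)\,\ud t\Big)^{-1}=\,\frac{\alpha-\beta}{\Phi'(\alpha)-\Phi'(\beta)}\,,
\end{equation}
which need not be concave. This is the geometry used by \textsc{Karatzas, Maas \& Schachermayer} (2020), following \textsc{Maas} (2011). Its force is $\Phi'(\ell)$, and it reduces to $g^\Theta$ when $\Phi(r)=r\log r$.

\begin{lem}
\label{lower}
Suppose that a geometry satisfies {\rm (M1$^\circ$)}, and that every Chain is the gradient flow of $H^\Phi(\cdot\,|Q)$. Then $F\ge F^\Phi$; equivalently, $g\le g^\Phi$.
\end{lem}

\pf Fix $Q$ and $P$. By continuity we may assume that $\ell$ is injective. Increase the conductance of one edge $\{x,y\}$ by $t>0$, keeping $Q$ fixed, and let $B$ be the resulting change in $F_P$. This form is nonnegative by (M1$^\circ$), and (\ref{force}) gives $B(\Phi'(\ell),f)=t\,\nabla\ell(x,y)\,\nabla f(x,y)$. By \textsc{Cauchy-Schwarz},
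$$
B(f)\,\ge\,\frac{B(\Phi'(\ell),f)^2}{B(\Phi'(\ell))}\,=\,t\;\Theta^\Phi\big(\ell(x),\ell(y)\big)\,\big(\nabla f(x,y)\big)^2\,.
$$
Start now from the conductances $\varepsilon c$, and restore them to $c$ one edge at a time. Summing the increments gives $F_P\ge(1-\varepsilon)F^\Phi_P$ for every $\varepsilon \in (0,1)$. \qed

\subsection{Aligned Functions}

We return to the relative entropy, and study the {\it defect} $D_P:=F_P-F^\Theta_P$. A function $\psi$ is called {\it aligned} at $P$ if, on every edge, $\nabla\psi$ equals either $0$ or $\nabla\log\ell$. The next proof shows that such a function is the force of a faster Chain with a different equilibrium.

\begin{lem}
\label{aligned}
Suppose that a geometry satisfies {\rm (M1)}, and that every Chain is the gradient flow of $H(\cdot\,|Q)$. Then $D_P(\psi)=0$ whenever $\psi$ is aligned at $P$.
\end{lem}

\pf On each edge with $\nabla\psi=0$, raise the smaller of the fluxes $p(x)\kappa(x,y)$, $p(y)\kappa(y,x)$ to the value of the larger one. Call the new rates $\kappa^*\ge\kappa$. The measure $p\,e^{-\psi}$ satisfies detailed balance for $\kappa^*$. This is clear on the edges with $\nabla\psi=0$. On the others we have $p(x)e^{-\psi(x)}\kappa(x,y)=c(x,y)\,\ell(x)e^{-\psi(x)}$, which is symmetric by alignment.

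The logarithm of the likelihood ratio of $P$ for the Chain $\kappa^*$ is therefore $\psi$, up to a constant. So $\psi$ is the force of $\kappa^*$ at $P$, both in the given geometry and in $g^\Theta$, and by (\ref{force}) their dual forms agree at $\psi$. It follows that
$$
F^\kappa_P(\psi)\,\le\, F^{\kappa^*}_P(\psi)\,=\,F^{\Theta,\kappa^*}_P(\psi)\,=\,F^{\Theta,\kappa}_P(\psi)\,.
$$
The last equality comes from (\ref{flux}), as the rates were changed only where $\nabla\psi=0$. The reverse inequality is Lemma \ref{lower}. \qed

\subsection{Finite Coverings}

On a tree, and for injective $\ell$, the aligned functions span all functions; so the last two lemmas already give $D=0$. On a cycle there are typically no aligned functions other than $0$ and $\log\ell$, up to constants. We create more of them by passing to a covering.

\begin{lem}
\label{cover}
Suppose that a geometry satisfies {\rm (M2)}. Suppose also that, for every Chain and every $P$, the defect $D_P$ is nonnegative and vanishes at all aligned functions. Then $D=0$.
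\end{lem}

\pf Fix a Chain $(\cS,\kappa)$. By continuity, it is enough to consider those $P$ for which
$$
\log\ell\,=\,\varepsilon\, n+\text{const}\,, \qquad \text{with } \varepsilon>0 \text{ and } n:\cS\to\mathbb Z \text{ injective;}
$$
they are dense in $\cM$. The zeros of $D_P$ form a linear space which contains the constants. The indicators of the sets $A=\{n>k\}$, $k\in\mathbb Z$, span all functions on $\cS$. So it suffices to show $D_P(\mathbf 1_A)=0$ for each such set.

Let $N$ be a positive common multiple of the numbers $|n(y)-n(x)|$, $x\neq y$. We attach to each state a set of $N$ labels:
$$
J_x:=\{0,\dots,N-1\}\quad\text{for } x\notin A\,, \qquad J_x:=\{1,\dots,N\}\quad\text{for } x\in A\,.
$$
For each edge $\{x,y\}$ with $u:=n(y)-n(x)>0$, we define a bijection $\tau_{xy}:J_x\to J_y$. It is the identity if $x$, $y$ are both in $A$ or both outside $A$. Otherwise $x\notin A$ and $y\in A$, and we set
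$$
\tau_{xy}(j)\,:=\,\begin{cases} \,j+u\,, & \text{if $u$ divides $j$,}\\ \,j\,, & \text{if not.}\end{cases}
$$
This is a bijection: it carries $0,u,\dots,N-u$ to $u,2u,\dots,N$, and fixes the remaining labels, which are common to $J_x$ and $J_y$.

On the set $\{(x,j):x\in\cS,\ j\in J_x\}$ we allow jumps from $(x,j)$ to $(y,\tau_{xy}(j))$ at rate $\kappa(x,y)$, and back at rate $\kappa(y,x)$. Let $\wt\cS$ be a connected component of the resulting graph, and $\pi(x,j):=x$. Since the $\tau_{xy}$ are bijections and $\kappa$ is irreducible, all fibers of $\pi$ in $\wt\cS$ have the same cardinality $\nu \ge 1$. Thus $\wt\cS$ carries a Chain with invariant distribution $\wt q(x,j)=q(x)/\nu$, and $\pi$ is a lumping.

The likelihood ratio of $\pi^\sharp P$ is $\ell\circ\pi$. Along each edge, the label changes either by $0$ or by the increment of $n$. Hence $\psi(x,j):=\varepsilon j$ {\it is aligned at} $\pi^\sharp P$. The nonnegative form $\wt D_{\pi^\sharp P}$ vanishes at $\psi$. Applying (\ref{orth1}) both to $g$ and to $g^\Theta$, we obtain
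$$
D_P\big(f,\,\e^{\wt Q}[\,\psi\,|\,\pi\,]\big)\,=\,\wt D_{\pi^\sharp P}(f\circ\pi,\,\psi)\,=\,0\,, \qquad \forall~f:\cS\to\R\,.
$$
The function $\e^{\wt Q}[\psi|\pi]$ assigns to $x$ the average of $\varepsilon j$ over the fiber of $x$ in $\wt\cS$. We multiply it by $\nu/N$, and sum over the components. The result is again a zero of $D_P$, and equals
$$
x\,\longmapsto\,\frac{\varepsilon}{N}\sum_{j\in J_x}j\,=\,\varepsilon\,\Big(\frac{N-1}{2}+\mathbf 1_A(x)\Big)\,.
$$
Therefore $D_P(\mathbf 1_A)=0$. \qed

\subsection{The Proof of Theorem \ref{main}}
\label{sec:proof}

Let $C$ be the constant of Proposition \ref{entropy}. The geometry $g/C$ is monotone, and in it every Chain is the gradient flow of $H(\cdot\,|Q)$. Its defect is nonnegative by Lemma \ref{lower}, vanishes at aligned functions by Lemma \ref{aligned}, and is therefore zero by Lemma \ref{cover}. Thus $g=C\,g^\Theta$. The last assertions follow from $\xi=C\log\ell$ and Definition \ref{SD}. \qed

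\section{\textsc{R\'enyi} Entropies, at Fixed Equilibrium}
\label{sec:renyi}

Condition (M1) compares Chains with different equilibria. This has a counterpart for diffusions, where the \textsc{Wasserstein} metric does not depend on the drift at all. One may nevertheless prefer the weaker condition (M1$^\circ$), which admits the variance and its flat metric. We examine this alternative for convex geometries, with the functional now prescribed.

We consider the family of \textsc{R\'enyi} relative entropies, in the normalization of \textsc{Karatzas, Maas \& Schachermayer} (2020):
$$
\Phi_1(r):=r\log r\,, \qquad \Phi_m(r):=\frac{r^m-1}{m-1}\quad(m>1)\,, \qquad \text{so that}\quad \Phi_m''(r)=m\,r^{m-2}\,.
$$
Let $\mathfrak G_m$ be the set of convex geometries which satisfy (M1$^\circ$) and (M2), and in which every Chain is the gradient flow of $H^{\Phi_m}(\cdot\,|Q)$.

\begin{thm} {\bf Existence and Uniqueness for the \textsc{R\'enyi} Entropies:}
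\label{renyi}

\smallskip
\noindent
{\rm (i)} For $m=1$ and $m=2$, the only element of $\mathfrak G_m$ is $g^{\Phi_m}$.

\noindent
{\rm (ii)} For $1<m<2$, the set $\mathfrak G_m$ is infinite, and $g^{\Phi_m}$ is its largest element.

\noindent
{\rm (iii)} For $m>2$, the set $\mathfrak G_m$ is empty.
\end{thm}

\pf For $1\le m\le2$, formula (\ref{ThetaPhi}) exhibits $\Theta^{\Phi_m}$ as the harmonic mean, over $t \in [0,1]$, of the positive concave functions $((1-t)\alpha+t\beta)^{2-m}/m$. It is therefore concave, and $g^{\Phi_m}\in\mathfrak G_m$ by Proposition \ref{examples}. By Lemma \ref{lower}, this element is the largest.

\smallskip
{\it The case $m=1$.} Let $g\in\mathfrak G_1$, and let $\psi$ be aligned at $P$. In view of Lemmas \ref{lower} and \ref{cover}, we need only show $F_P(\psi)\le F^\Theta_P(\psi)$. For any $P_1\in\cM$ with likelihood ratio $\ell_1$, the inequality $F_{P_1}(\psi-\log\ell_1)\ge0$ and (\ref{force}) give
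$$
F_{P_1}(\psi)\,\ge\,\Xi(\ell_1)\,:=\,\sum_{\{x,y\}}c(x,y)\;\nabla\ell_1\,\big(2\,\nabla\psi-\nabla\log\ell_1\big)\,.
$$
Equality holds at the likelihood ratio $\ell_0$ proportional to $e^\psi$. The concave function $P_1\mapsto F_{P_1}(\psi)$ has an affine majorant which touches it at $\ell_0$. This majorant touches the smooth function $\Xi$ from above, so it is the tangent plane of $\Xi$ at $\ell_0$. As $\Xi$ is homogeneous of degree one, the value of this tangent plane at $\ell$ is the derivative of $\Xi$ at $\ell_0$ in the direction $\ell$. Thus
$$
F_P(\psi)\,\le\,\sum_{\{x,y\}}c(x,y)\,\Big(\nabla\ell\;\nabla\psi-\nabla\ell_0\;\nabla(\ell/\ell_0)\Big)\,.
$$
By alignment, on every edge we have $\nabla\ell_0\,\nabla(\ell/\ell_0)=0$ and $\nabla\ell\,\nabla\psi=\Theta(\ell(x),\ell(y))(\nabla\psi)^2$. The right-hand side is therefore $F^\Theta_P(\psi)$.

\smallskip
{\it The case $m=2$.} Here $F^{\Phi_2}$ does not depend on $P$. For $g \in \mathfrak G_2$ and $\psi$ with $Q-$mean zero, the function $P\mapsto F_P(\psi)-F^{\Phi_2}(\psi)$ is concave and nonnegative. By (\ref{force}) it vanishes at $\ell=1+\varepsilon\psi$, for small $\varepsilon>0$. A concave function which attains its minimum at an interior point is constant.

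\smallskip
{\it The case $1<m<2$.} For $s>0$, let $g^{(s)}$ be the geometry of Proposition \ref{examples} with weight $\theta_s(\alpha,\beta):=\Theta(\alpha+s,\beta+s)$. Its force is $\log(\ell+s)$. We use the classical representation
$$
m\,r^{m-2}\,=\,\int_0^\infty\frac{\mu(\ud s)}{r+s}\,, \qquad \mu(\ud s)=C_m\,s^{m-2}\,\ud s\,, \qquad \text{and set}\qquad \widehat g\,:=\int_0^\infty g^{(s)}\,\mu(\ud s)\,.
$$
The bound $\theta_s(\ell(x),\ell(y))\ge s+\min\ell$ and dominated convergence show that $\widehat g$ is finite and continuous. It inherits convexity, (M1$^\circ$) and (M2). Its force is
$$
\int_0^\infty\log\frac{\ell+s}{1+s}\;\mu(\ud s)\,=\,\Phi_m'(\ell)-\Phi_m'(1)\,,
$$
so $\widehat g\in\mathfrak G_m$. Since $\mathfrak G_m$ is a convex set, it remains to check that $\widehat g\neq g^{\Phi_m}$.

Take three states with all conductances equal to one, a distribution with $\ell(1)=\ell(2)\neq\ell(3)$, and $\sigma=\mathfrak e_1-\mathfrak e_2$. For any weight $\theta$, the number $g^\theta_P(\sigma)$ is the effective resistance between $1$ and $2$:
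\begin{equation}
\label{tri}
g^\theta_P(\sigma)\,=\,\frac{XY}{X+Y}\,, \qquad X:=\frac1{\theta(\ell(1),\ell(2))}\,, \qquad Y:=\frac2{\theta(\ell(1),\ell(3))}\,.
\end{equation}
By (\ref{ThetaPhi}), the pair $(X,Y)$ for $\Theta^{\Phi_m}$ is the $\mu-$integral of the pairs $(X_s,Y_s)$ for $\theta_s$. The function $XY/(X+Y)$ is homogeneous of degree one, and strictly concave on the segment $X+Y=1$. The ratio $X_s/Y_s$ is continuous and not constant, since it differs from $1/2$ and tends to $1/2$ as $s\to\infty$. \textsc{Jensen}'s inequality gives $\widehat g_P(\sigma)<g^{\Phi_m}_P(\sigma)$.

\smallskip
{\it The case $m>2$.} Suppose $g\in\mathfrak G_m$. Let $\rho$ be the Chain on $\{1,2\}$ with unit rates and uniform equilibrium $Q$, and let $\psi=\mathbf 1_{\{1\}}$. On two states, (\ref{force}) and continuity give $F=F^{\Phi_m}$, so $F^\rho_Q(\psi)=1/(2m)$. Let $\pi$ be the first projection for $\rho\oplus\rho$, and $R=\frac12(1+\varepsilon,1-\varepsilon)$ with $0<\varepsilon<1$. By (\ref{M2dual}) and Lemma \ref{lower},
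$$
\frac1{2m}\,\ge\, F^{\rho\oplus\rho}_{Q\otimes R}(\psi\circ\pi)\,\ge\,\frac{(1+\varepsilon)^{2-m}+(1-\varepsilon)^{2-m}}{4m}\,.
$$
This contradicts the strict convexity of $r\mapsto r^{2-m}$. \qed

\section{Both Monotonicity Conditions Are Needed}
\label{sec:sharp}

Theorem \ref{main} fails if either (M1) or (M2) is omitted, even when every Chain is assumed to be the gradient flow of $H(\cdot\,|Q)$.

\subsection{Without Monotonicity in the Rates}

An example is the modified norm in subsection 8.3.2 of \textsc{Karatzas, Maas \& Schachermayer} (2020). In our notation it reads
$$
\overline g_P(\sigma)\,:=\,\sum_{\{x,y\}}c(x,y)\,\frac{(\nabla f)^2}{\Theta(\ell(x),\ell(y))}\,, \qquad \text{where}\quad \cK f=\sigma/q\,.
$$
The velocity $V(P)$ corresponds to $f=\ell$, and summation by parts shows that the force is $\log\ell$.

This geometry is convex and satisfies (M2). Indeed, for a lumping $\pi$ we have $\wt\cK(f\circ\pi)=(\cK f)\circ\pi$, so $\pi^\sharp$ is an isometry. By self-adjointness, $\e^{\wt Q}[\,\cdot\,|\pi]$ also intertwines the two generators. The contraction property of $\pi_*$ then follows from \textsc{Jensen}'s inequality with the weights (\ref{weights}), applied to the convex function $(v,\alpha,\beta)\mapsto v^2/\Theta(\alpha,\beta)$.

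In the situation of (\ref{tri}) with $\theta=\Theta$, however, we have $Y\neq2X$ and
$$
\overline g_P(\sigma)\,=\,\frac{4X+Y}{9}\,>\,\frac{XY}{X+Y}\,=\,g^\Theta_P(\sigma)\,.
$$
By Lemma \ref{lower}, the geometry $\overline g$ violates even (M1$^\circ$).

\subsection{Without Monotonicity Under Lumping and Splitting}

We modify $g^\Theta$ only on $\cS=\{1,2,3\}$. For $e=(x,y)\in\{(1,2),(2,3),(3,1)\}$, put $u_e:=\nabla\log\ell(x,y)$, so that $\sum_eu_e=0$. Let $a_e:=p(x)\kappa(x,y)$ and $b_e:=p(y)\kappa(y,x)$ be the two fluxes, and $\zeta:=\min_e\sqrt{a_eb_e}$. Choose a smooth, compactly supported function $\chi\ge0$ on the plane $\sum_eu_e=0$, not identically zero, and set
$$
F_P(\psi)\,:=\,F^\Theta_P(\psi)+\varepsilon\,\zeta\,\chi(u)\,\big(u_{(1,2)}\nabla\psi(2,3)-u_{(2,3)}\nabla\psi(1,2)\big)^2\,.
$$
The added form vanishes at $\log\ell$, so the force is still $\log\ell$. We claim that (M1) holds for small $\varepsilon>0$.

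Let $\kappa\le\kappa^*$. If $\kappa$ lacks an edge, its added term is zero and the claim is clear. Otherwise we follow the Chains $\kappa^{1-t}(\kappa^*)^t$, $0\le t\le1$, with $P$ fixed. Along this path $\log a_e$ and $\log b_e$ are nondecreasing and affine, and $u_e=\log b_e-\log a_e$. In particular, $\zeta$ is nondecreasing and \textsc{Lipschitz} in $t$. While $u$ lies outside the support of $\chi$, the form $F_P=F^\Theta_P$ is nondecreasing.

On the support of $\chi$, both $a_e\,\partial_1\Theta(a_e,b_e)$ and $b_e\,\partial_2\Theta(a_e,b_e)$ are at least $C_1\zeta$, with $C_1>0$ depending only on $\chi$. Hence $\frac{\ud}{\ud t}\Theta(a_e,b_e)\ge C_1\,\zeta\,|\dot u_e|$. Because $\sum_e\dot u_e=0$, at least two edges satisfy $|\dot u_e|\ge M/2$, where $M:=\max_e|\dot u_e|$. Any two edges connect the three states, so
$$
\frac{\ud}{\ud t}\,F^\Theta_P(\psi)\,\ge\,\frac{C_1}{4}\;\zeta\,M\,(\max\psi-\min\psi)^2\,.
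$$
The derivative of the added term is, almost everywhere, at least $-\varepsilon\,C_2\,\zeta\,M\,(\max\psi-\min\psi)^2$, with $C_2>0$ depending only on $\chi$. The claim follows for $\varepsilon\le C_1/(4C_2)$. Thus the coverings of Lemma \ref{cover}, or some other use of (M2), cannot be avoided once the graph is allowed to have cycles.

\section*{Bibliography}

\noindent
\textsc{B\'arta, T., Chill, R. \& Fa\v{s}angov\'a, E.} (2012) Every ordinary differential equation with a strict Lyapunov function is a gradient system. {\it Monatshefte f\"ur Mathematik} {\bf 166}, 57-72.

\medskip\noindent
\textsc{Brooks, M. \& Maas, J.} (2024) Characterisation of gradient flows for a given functional. {\it Calculus of Variations and Partial Differential Equations} {\bf 63}. arXiv:2209.11149.

\medskip\noindent
\textsc{Carath\'eodory, C.} (1909) Untersuchungen \"uber die Grundlagen der Thermodynamik. {\it Mathematische Annalen} {\bf 67}, 355-386.

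\medskip\noindent
\textsc{\v{C}encov, N.N.} (1982) {\it Statistical Decision Rules and Optimal Inference.} American Mathematical Society, Providence, RI.

\medskip\noindent
\textsc{Chow, S.-N., Huang, W., Li, Y. \& Zhou, H.} (2012) Fokker-Planck equations for a free energy functional or Markov process on a graph. {\it Archive for Rational Mechanics and Analysis} {\bf 203}, 969-1008.

\medskip\noindent
\textsc{Dietert, H.} (2015) Characterisation of gradient flows on finite state Markov chains. {\it Electronic Communications in Probability} {\bf 20}, no.\,29, 1-8.

\medskip\noindent
\textsc{Doyle, P.G. \& Snell, J.L.} (1984) {\it Random Walks and Electric Networks.} Mathematical Association of America, Washington, DC.

\medskip\noindent
\textsc{Erbar, M. \& Maas, J.} (2012) Ricci curvature of finite Markov chains via convexity of the entropy. {\it Archive for Rational Mechanics and Analysis} {\bf 206}, 997-1038.

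\medskip\noindent
\textsc{Erbar, M., Maas, J. \& Wirth, M.} (2019) On the geometry of geodesics in discrete optimal transport. {\it Calculus of Variations and Partial Differential Equations} {\bf 58}. arXiv:1805.06040.

\medskip\noindent
\textsc{Jordan, R., Kinderlehrer, D. \& Otto, F.} (1998) The variational formulation of the Fokker-Planck equation. {\it SIAM Journal on Mathematical Analysis} {\bf 29}, 1-17.

\medskip\noindent
\textsc{Karatzas, I., Maas, J. \& Schachermayer, W.} (2020) Trajectorial dissipation and gradient flow for the relative entropy in Markov chains. arXiv:2005.14177.

\medskip\noindent
\textsc{Kemeny, J.G. \& Snell, J.L.} (1960) {\it Finite Markov Chains.} Van Nostrand, Princeton, NJ.

\medskip\noindent
\textsc{Maas, J.} (2011) Gradient flows of the entropy for finite Markov chains. {\it Journal of Functional Analysis} {\bf 261}, 2250-2292.

\medskip\noindent
\textsc{Mielke, A.} (2011) A gradient structure for reaction-diffusion systems and for energy-drift-diffusion systems. {\it Nonlinearity} {\bf 24}, 1329-1346.

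\medskip\noindent
\textsc{Mielke, A.} (2013) Geodesic convexity of the relative entropy in reversible Markov chains. {\it Calculus of Variations and Partial Differential Equations} {\bf 48}, 1-31.

\medskip\noindent
\textsc{Mielke, A. \& Stephan, A.} (2020) Coarse-graining via EDP-convergence for linear fast-slow reaction systems. {\it Mathematical Models and Methods in Applied Sciences} {\bf 30}. arXiv:1911.06234.

\medskip\noindent
\textsc{Peletier, M.A. \& Schlichting, A.} (2023) Cosh gradient systems and tilting. {\it Nonlinear Analysis} {\bf 231}. arXiv:2203.05435.

\end{document}
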